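\documentclass{article}
\usepackage[left=0.8in, top=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HM}{\mathcal{H}_{\mathrm{MSR}}}
\newcommand{\HT}{\mathcal{H}_{\mathrm{TF}}}
\newcommand{\Diff}{\mathrm{Diff}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\ii}{\mathrm{i}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}

\title{The Price of Invertibility in Multi-Scale Image Representations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\textbf{A Multi-Scale image Representation (MSR) mapping applies a diffeomorphism of $\R^K$, erases all but $d<K$ coordinates, and inverts the diffeomorphism. We ask how much information it can preserve under worst-case domain consistency, expressed as a Lipschitz bound $M\ge1$ on the mapping over a fixed ball containing the data. The diffeomorphism itself is unrestricted. For data uniform on the unit cube, we prove that the mean squared error is at least $\frac K2(2000M)^{-2K/(K-d)}$. For $d\le K/2$, we construct MSR mappings that attain this exponent of $M$ up to $O(d^{-1/3})$. If the diffeomorphism instead acts on the coefficients of a tight frame with at least $K+d$ elements, the error can be made $O(M^{-\lfloor d/2\rfloor})$. The constants in both upper bounds depend on $K$. For $d=K/8$ and growing $K$, the best exponent therefore tends to $16/7$ without redundancy and to infinity with it.}
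\end{abstract}

\section{Introduction}
The LUD-MSR framework of Zou, Zhang, Shen and Bao~\cite{zou} learns a joint distribution of clean images $x$ and noisy images $y$ from unpaired samples. It rests on a mapping $h$ with two competing properties: \emph{domain consistency}, $h(x)\approx h(y)$, and \emph{information preservation}, $h(x)\approx x$. The mapping is taken from the class
\begin{equation}
\label{eq:msr}
\HM=\{x\mapsto f^{-1}([f(x)]_{1:d},\mathbf 0)\mid f\in\Diff(\R^K)\},
\end{equation}
with $d=K/2^T$ and $T=3$ in practice. Theorem~3 of~\cite{zou} bounds the information loss from above, with $d$ free and with constants that depend on $f$. This leaves open how far the loss can be reduced at a given $d$ by using ever more expressive flows.

The implementation in~\cite{zou} raises a second question. Its flows act on the coefficients of a redundant wavelet tight frame, so the transform is only left-invertible and the resulting mapping need not belong to~\eqref{eq:msr}. In the ablation study of~\cite{zou}, the frame matches the Haar basis in reconstruction and exceeds it by 2.2\,dB in clean--noisy alignment. Does redundancy change the achievable trade-off, even when the flows are arbitrary?

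We study both questions for data uniform on $[0,1]^K$, under the requirement $\|h(x)-h(y)\|\le M\|x-y\|$ on a fixed ball containing the data. Our contributions are the following.

\noindent\textbf{(i)} We prove that every such MSR mapping has mean squared error at least $\frac K2(2000M)^{-2K/(K-d)}$, however badly $f$ is conditioned. The obstruction is that $h$ fixes its range, which is a manifold without boundary.

\noindent\textbf{(ii)} For $d\le K/2$, we show that the exponent $2K/(K-d)$ is optimal up to $O(d^{-1/3})$. It exceeds by $2$ the exponent $2d/(K-d)$ that limits flows of condition number $M$.

\noindent\textbf{(iii)} We show that a tight frame with at least $K+d$ elements permits the exponent $\lfloor d/2\rfloor$. This separates the two classes whenever $10\le d\le K/2$.

\section{Related Works}
\noindent\textbf{Flow-based representations.}
Zou et al.~\cite{zou} show that the two properties cannot both hold exactly, and give quantitative lower bounds for low-pass filtering and noise injection. Their quantitative result for~\eqref{eq:msr} is an upper bound. Bao et al.~\cite{bao} introduced the tight-frame architecture and compared frames with bases through error bounds for a single invertible block. Realizing an encoder and a decoder by couplings on additional coordinates is the idea of augmented flows~\cite{huang}, which we use in Theorem~\ref{thm:frame}.

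\noindent\textbf{Limits of autoencoders.}
When the encoder and decoder are separately Lipschitz, the error is limited by metric entropy~\cite{cohen}. That argument is unavailable when only their composition is constrained. Topological obstructions were studied by Batson et al.~\cite{batson} and by Kvalheim and Sontag~\cite{ks}, who note that a Lipschitz bound on the composition forces the set of large errors to have a definite size. Bounds valid for all autoencoders also apply to the frame class, so they cannot separate it from~\eqref{eq:msr}. Medina and Lam~\cite{medina} obtain sharp bounds under Jacobian constraints for a different architecture, which applies one forward map twice. To our knowledge, neither the exponent $2K/(K-d)$ nor a construction approaching it has appeared before.

\noindent\textbf{Geometric tools.}
Our lower bound combines the Federer--Fleming projection onto a grid skeleton~\cite{ff} with a degree argument. Semmes~\cite{semmes} used degree on locally contractible manifolds to bound volumes from below, whereas we need a bound from above. The constructions draw on helicoidal sheets of the kind that model screw dislocations~\cite{kl}, Ehresmann connections~\cite{ehresmann}, digit interleaving~\cite{shannon}, McShane extension~\cite{mcshane}, random hierarchical partitions~\cite{bartal}, and maps into products of trees~\cite{ls}.

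\section{Methodology}
We first formulate the trade-off. We then state a covering estimate for the lower bound, two representations from which the nearly optimal MSR mapping is assembled, and a third representation for the redundant case.

Throughout, $1\le d<K$, $M\ge1$, and $q_X$ is uniform on $Q=[0,1]^K$. Diffeomorphisms are $C^\infty$. Unlabelled norms are Euclidean or operator norms, and $B(r)$ is the closed ball of radius $r$ about the origin. In $\R^K$ we use the standard estimate
\begin{equation}
\label{eq:volume}
\mathrm{vol}\,B(r\sqrt K)\le(\sqrt{2\pi e}\,r)^K .
\end{equation}
Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on $K$ and $d$, except that those in $O(d^{-1/3})$ are absolute.

\subsection{The Trade-off under Worst-Case Consistency}
Fix $W\in\R^{K'\times K}$ with $W^\top W=I$. Following~\cite{bao}, with the discarded coordinates set to zero, define
\begin{equation}
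\label{eq:tf}
\HT=\{x\mapsto W^\top g^{-1}([g(Wx)]_{1:d},\mathbf 0)\mid g\in\Diff(\R^{K'})\}.
\end{equation}
For an orthonormal basis, $K'=K$ and $\HT=\HM$. The ball $\Omega=B(4\sqrt K)$ contains every image in $Q$ corrupted by noise of root mean square at most $3$. For a class $\mathcal H$, let
\begin{equation}
\label{eq:tradeoff}
\begin{aligned}
e_{\mathcal H}(M)=\inf_{h\in\mathcal H}\ &\E_{q_X}\|x-h(x)\|^2\\
\text{s.t. }&\|h(x)-h(y)\|\le M\|x-y\|\quad\text{for all }x,y\in\Omega .
\end{aligned}
\end{equation}

\begin{remark}
For the inference model $q(z|h)=\mathcal N(Ah,\Gamma)$ of~\cite{zou}, the constraint gives
\[
\|q(z|h(x))-q(z|h(y))\|_1\le\sqrt{2/\pi}\,\|\Gamma^{-1/2}A\|\,M\|x-y\|\qquad(x,y\in\Omega).
\]
It thus controls inference invariance without knowledge of the noise law. It is stronger than the averaged constraint in~\cite{zou}, and our lower bound makes no claim about the latter.
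\end{remark}

We call $d$ the \emph{width} of a mapping in~\eqref{eq:msr}. MSR mappings of width $d$ are exactly the conjugates of a rank-$d$ coordinate projection by diffeomorphisms. They are therefore closed under conjugation, and taking the product with the identity of $\R^j$ raises the width by $j$.

\subsection{The Range of a Consistent MSR Mapping}
The range of an MSR mapping is a copy of $\R^d$, but~\eqref{eq:tradeoff} gives no bound on its parameterization. The next proposition bounds its size nonetheless.

\begin{proposition}
\label{prop:cover}
Let $h\in\HM$ be $M$-Lipschitz on $\Omega$, and let $\Pi=h(\R^K)$. For every $\delta\in(0,1]$, the set $\Pi\cap B(2\sqrt K)$ can be covered by at most $(100M)^K\delta^{-d}$ balls of radius $\delta\sqrt K$.
\end{proposition}

Appendix~\ref{app:cover} contains the proof. The factor $M^K$ counts the cells of a grid of mesh $1/M$. To approach this bound, the range must visit all these cells and be finely folded inside each of them.

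\subsection{The Construction of Coarse and Fine Representations}
\noindent\textbf{Coarse representation.}
The visit to every cell is made by a periodic manifold $\{F=0\}$. After a periodic change of variables, a tube around it contains all points with at most $k$ exceptional coordinates.

\begin{proposition}
\label{prop:coarse}
Let $k,m\ge1$ and write $\xi=(a,v)\in\R^{2k+1}\times\R^m$. There exist $\theta_0\in(0,\frac14)$, a diffeomorphism $\Psi$ of $\R^{2k+1+m}$ commuting with integer translations, and a smooth map $F:\R^{2k+1+m}\to\R^m$, $1$-periodic in each variable, such that: \\
(i) $F_i$ depends only on $(a,v_i)$. \\
(ii) $\nabla F$ has rank $m$ wherever $\|F\|\le3$. \\
(iii) $\|F(\Psi(\xi))\|\le\frac12$ whenever all but at most $k$ coordinates of $\xi$ are within $\theta_0$ of $\Z$.
\end{proposition}

\noindent\textbf{Fine representation.}
The position $w$ across the tube is then stored in the low-order digits of further coordinates $u$. These form $G$ groups of size $p$, any $k$ of which may be corrupted.

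\begin{proposition}
\label{prop:fine}
Let $k,m,G,p,b$ be positive integers with $b\ge p$ and $b(G-2k)\ge m$. There is a constant $C$, depending only on these integers, with the following property. Let $N=2^{p\ell}$ and $L=2^{(b+1)\ell}$ for an integer $\ell\ge3$, let $\theta\in(0,\frac18)$, and let $\nu$ be a probability measure on $\R^{Gp}\times\R^m$ supported in $\{\|w\|\le1\}$. Then some MSR mapping $(u,w)\mapsto(u',w')$ on $\R^{Gp}\times\R^m$, of width $Gp$, is globally $CL\theta^{-3}$-Lipschitz and satisfies
\[
\|w'\|\le1\ \text{ and }\ \|u'-u\|\le C/N\ \text{ everywhere},\qquad
\nu\big(\|w'-w\|>C/N\big)\le C\theta^{k+1}.
\]
\end{proposition}

These propositions are proved in Appendices~\ref{app:coarse} and~\ref{app:fine}. We also need a smooth staircase. For $\lambda,\mu\in(0,\frac14)$, choose a smooth even $1$-periodic function $0\le\varphi\le1/\mu$, of integral one over a period and supported within $\mu$ of $\Z$. Put $S_{\lambda,\mu}(z)=\lambda z+(1-\lambda)\int_0^z\varphi$. This function commutes with integer translations, fixes $0$ and $\frac12$, and satisfies
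\begin{equation}
\label{eq:stair}
\begin{gathered}
\lambda\le S_{\lambda,\mu}'\le1/\mu,\qquad |S_{\lambda,\mu}(z)-z|\le1,\\
\mathrm{dist}(z,\Z)\ge\mu\ \Longrightarrow\ \mathrm{dist}\big(S_{\lambda,\mu}(z),\Z+\tfrac12\big)<\lambda .
\end{gathered}
\end{equation}
It is applied to vectors coordinatewise.

\subsection{Extension to the Redundant Case}
With redundancy, the range no longer has to be a manifold. Two latent coordinates can then hold a tree, from which one reads an estimate of $x$ together with its accuracy.

\begin{proposition}
\label{prop:tree}
For every integer $n\ge1$ there are random smooth maps $E:\R^K\to\R^2$ and $(c,r):\R^2\to\R^K\times(0,\infty)$ such that $\hat x=c\circ E$ and $\hat r=r\circ E$ satisfy, at every $x\in\Omega$,
\[
\|\hat x-x\|\lesssim\hat r\le2,\qquad
\|\nabla\hat x\|+\|\nabla\hat r\|\lesssim M,\qquad
\Pr(\hat r>2^{-l})\le\frac{2K(l+1)}{M}\quad(0\le l\le n).
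\]
The first two bounds hold for every realization, with constants depending only on $K$.
\end{proposition}

The proof is in Appendix~\ref{app:tree}.

\section{Theoretical Analysis of the Trade-off}
We begin with the limit that applies to all MSR mappings.

\begin{theorem}
\label{thm:lower}
Let $e_{\HM}$ be defined by~\eqref{eq:msr} and~\eqref{eq:tradeoff}. For all $1\le d<K$ and $M\ge1$,
\[
e_{\HM}(M)\ge\tfrac K2\,(2000M)^{-2K/(K-d)} .
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $h$ be feasible and $\delta=(2000M)^{-K/(K-d)}$. If $x\in Q$ and $\|x-h(x)\|\le\delta\sqrt K$, then $h(x)\in\Pi\cap B(2\sqrt K)$. Hence $x$ lies within $2\delta\sqrt K$ of the center of a ball from Proposition~\ref{prop:cover}. By~\eqref{eq:volume}, this event has probability at most
\[
(100M)^K\delta^{-d}(2\sqrt{2\pi e}\,\delta)^K\le(1000M)^K\delta^{K-d}=2^{-K}.
\]
Therefore $\E\|x-h(x)\|^2\ge K\delta^2/2$.
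\end{proof}

\begin{remark}
(i) Proposition~\ref{prop:cover} does not involve the data. If a distribution on $Q$ gives mass $O(\delta^s)$ to every ball of radius $\delta$, where $s>d$, the same proof gives error at least a constant times $M^{-2K/(s-d)}$. \\
(ii) Under the stronger assumption $\Lip(f)\,\Lip(f^{-1})\le M$, the set $h(Q)$ lies in an $M$-Lipschitz image of a $d$-dimensional ball of radius $\sqrt K$. It is then covered by $O((M/\delta)^d)$ balls of radius $\delta$, and the error is $\gtrsim M^{-2d/(K-d)}$.
\end{remark}

One might expect the bound in part (ii) of the remark to persist when only $h$ is Lipschitz. For large $d$ it does not, and Theorem~\ref{thm:lower} is nearly attained.

\begin{theorem}
\label{thm:upper}
There is an absolute constant $C_0$ such that, for all $1\le d\le K/2$ and $M\ge1$,
\[
e_{\HM}(M)\lesssim M^{-2K/(K-d)+C_0d^{-1/3}},
\]
with an implied constant depending on $K$ and $d$.
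\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
A coordinate projection is feasible and has error at most $K$, and $2K/(K-d)\le4$. By enlarging $C_0$ and the implied constant, we may assume that $d$ exceeds an absolute constant and that $M$ is large. There are five steps: (i) move most of the data into the periodic tube; (ii) extend coordinates on the tube to a global diffeomorphism; (iii) apply the fine representation across the tube; (iv) control the Jacobian outside the tube; and (v) compute the error.

\noindent\textbf{(i)} Set
\[
m=K-d,\qquad k=p=\lfloor d^{1/3}\rfloor,\qquad
G=\Big\lfloor\frac{d-2k-3}{k}\Big\rfloor,\qquad
b=\Big\lceil\frac{m}{G-2k}\Big\rceil .
\]
We have $0<d-2k^2-3k-3\le k(G-2k)\le d\le m$. Thus $b\ge p$, Proposition~\ref{prop:fine} applies, and
\begin{equation}
\label{eq:ratio}
\frac{b+1}{p}\le\frac{m}{k(G-2k)}+\frac2k\le\frac md\big(1+O(d^{-1/3})\big).
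\end{equation}
For a large integer $\ell$, let $N=2^{p\ell}$, $L=2^{(b+1)\ell}$ and $\theta=L^{-4/(k+1)}$. Take $F,\Psi,\theta_0$ from Proposition~\ref{prop:coarse}. They do not depend on $\ell$.

Write points of $\R^K$ as $(t,\zeta,u)$, where
\[
t\in\R,\qquad \zeta=(\xi,v_{m+1})=(a,v_1,\dots,v_{m+1})\in\R^{2k+m+2},\qquad u\in\R^{d-2k-3}.
\]
Let $\Phi\in\Diff(\R^K)$ replace $\xi$ by $\Psi(S_{\theta_0,\theta}(\xi)+\frac12\mathbf 1)$ and fix the other coordinates. By periodicity and~\eqref{eq:stair}, $\Phi$ moves points by $O(1)$, $\Lip(\Phi)\lesssim1/\theta$, and $\Lip(\Phi^{-1})\lesssim1$. Choose $R\asymp L$ with $\Phi(L\Omega)\subset B(R)$.

For $x\sim q_X$, the coordinates of $Lx$ are independent and uniform modulo one. More than $k$ of them lie within $\theta$ of $\Z$ with probability $O(\theta^{k+1})$. By~\eqref{eq:stair} and Proposition~\ref{prop:coarse}(iii),
\begin{equation}
\label{eq:tube}
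\Pr\big(\|F\|>\tfrac12\text{ at }\Phi(Lx)\big)\lesssim\theta^{k+1}.
\end{equation}

\noindent\textbf{(ii)} Let $\epsilon=1/(4R)$ and define
\[
\widetilde F_i(\zeta)=F_i(a,v_i)+\epsilon v_{i+1}\qquad(1\le i\le m).
\]
The map $\zeta\mapsto(a,v_1,\widetilde F(\zeta))$ is a diffeomorphism, because $v_2,\dots,v_{m+1}$ can be recovered successively. In particular, $\widetilde F$ is a submersion and $\Sigma=\widetilde F^{-1}(0)$ is diffeomorphic to $\R^{2k+2}$.

The matrix $\nabla\widetilde F$ has two smooth right inverses: its pseudo-inverse, and the one that leaves $(a,v_1)$ fixed. Using a cutoff, form a convex combination $J(\zeta)$ that equals the first on $B(2R)$ and the second outside a compact set. For $w\in\R^m$, the vector field $J(\cdot)w$ is complete, since in the coordinates $(a,v_1,\widetilde F)$ it is constant outside a compact set. Its time-one flow $P_w$ satisfies $\widetilde F\circ P_w=\widetilde F+w$ and $P_w^{-1}=P_{-w}$. Hence
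\begin{equation}
\label{eq:trivial}
\Sigma\times\R^m\to\R^{2k+m+2},\qquad(\sigma,w)\mapsto P_w(\sigma)
\end{equation}
is a diffeomorphism, with inverse $\zeta\mapsto(P_{-\widetilde F(\zeta)}(\zeta),\widetilde F(\zeta))$. Changing the second coordinate of $\zeta$ to $w'$ gives the point
\[
\mathcal T(\zeta,w')=P_{w'}\big(P_{-\widetilde F(\zeta)}(\zeta)\big).
\]

On $B(2R)$ we have $\|\widetilde F-F\|\le\frac12$. The first derivatives of $\widetilde F$ and $F$ differ by at most $\epsilon$, and their second derivatives agree. By Proposition~\ref{prop:coarse}(ii) and periodicity, $J$ and $\nabla J$ are therefore $O(1)$ on $B(2R)\cap\{\|\widetilde F\|\le2\}$, uniformly for large $\ell$. Suppose that $\|\zeta\|\le R$, $\|\widetilde F(\zeta)\|\le2$ and $\|w'\|\le2$. Along the two trajectories defining $\mathcal T$, the value of $\widetilde F$ moves linearly to $0$ and then to $w'$. They have speed $O(1)$ while in $B(2R)$, so they never leave it. Gr\"onwall's inequality and the identity $\mathcal T(\zeta,\widetilde F(\zeta))=\zeta$ now give
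\begin{equation}
\label{eq:transport}
\|\nabla\mathcal T(\zeta,w')\|\lesssim1,\qquad
\|\mathcal T(\zeta,w')-\zeta\|\lesssim\|w'-\widetilde F(\zeta)\| .
\end{equation}

\noindent\textbf{(iii)} Put $w=\widetilde F(\zeta)$. Apply Proposition~\ref{prop:fine} to $w$ and the first $Gp$ coordinates of $u$, taking for $\nu$ their law at $\Phi(Lx)$ conditioned on $\|w\|\le1$. Extend the resulting mapping $(u,w)\mapsto(u',w')$ by the identity on the other coordinates of $u$, and set
\[
h_1(\zeta,u)=\big(\mathcal T(\zeta,w'),u'\big).
\]
Through~\eqref{eq:trivial}, $h_1$ is conjugate to the product of this mapping with the identity of $\Sigma$. It is thus an MSR mapping on $\R^{K-1}$ of width $(d-2k-3)+(2k+2)=d-1$, and its range lies in $\{\|\widetilde F\|\le1\}$. Writing $\omega=(\zeta,u)$, we obtain from~\eqref{eq:transport}
\begin{equation}
\label{eq:h1}
\|\nabla h_1(\omega)\|\lesssim L\theta^{-3},\qquad\|h_1(\omega)\|\lesssim R
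\qquad\text{if }\|\omega\|\le R\text{ and }\|\widetilde F(\zeta)\|\le2 .
\end{equation}

\noindent\textbf{(iv)} Where $\|\widetilde F\|>2$ we have no useful bound on $\nabla h_1$. We use the coordinate $t$ to send these points out of $B(R)$, to a region where the range can be shrunk at no cost.

Let $\beta(\omega)\in[0,1]$ be a fixed smooth function of $\|\widetilde F(\zeta)\|$, equal to $0$ when this norm is at most $1$ and to $1$ when it is at least $2$. Then $\|\nabla\beta\|\lesssim1$ and $\beta\circ h_1=0$. Choose $\eta_0\in(0,1)$ so small that $\eta_0(\|h_1\|+\|\nabla h_1\|)\le1$ on $B(R)$. Let $\eta:\R\to[\eta_0,1]$ be smooth, with $\eta=1$ on $[-R,\infty)$, $\eta=\eta_0$ on $(-\infty,-2R]$, and $|\eta'|\le2/R$. The maps
\[
Z_1(t,\omega)=(t-4R\beta(\omega),\omega),\qquad Z_2(t,\omega)=(t,\eta(t)\omega)
\]
are diffeomorphisms, so $h_2=Z_2\circ Z_1^{-1}\circ(\mathrm{id}\times h_1)\circ Z_1\circ Z_2^{-1}$ belongs to $\HM$. Since $Z_2$ is the identity on $B(R)$ and $\beta\circ h_1=0$,
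\[
h_2(t,\omega)=\big(t',\eta(t')h_1(\omega)\big),\qquad t'=t-4R\beta(\omega),\qquad(t,\omega)\in B(R).
\]
If $\|\widetilde F\|\le2$, then~\eqref{eq:h1} and $\|\nabla t'\|\lesssim R$ give $\|\nabla h_2\|\lesssim R+L\theta^{-3}$. If $\|\widetilde F\|>2$, then $t'\le-3R$, so $h_2=(t-4R,\eta_0h_1)$ and $\|\nabla h_2\|\le1$. On the whole ball $B(R)$ we therefore have $\Lip(h_2)\lesssim L\theta^{-3}$ and $\|h_2\|\lesssim R$.

\noindent\textbf{(v)} Define $h(x)=L^{-1}\Phi^{-1}(h_2(\Phi(Lx)))$. Then $h\in\HM$, and on $\Omega$,
\[
\Lip(h)\lesssim L\theta^{-4}=L^{1+16/(k+1)},\qquad\|h\|\lesssim1 .
\]
By~\eqref{eq:tube} and Proposition~\ref{prop:fine}, with probability $1-O(\theta^{k+1})$ the point $\Phi(Lx)$ has $\|w\|\le1$ and $\|w'-w\|+\|u'-u\|\lesssim1/N$. There $\beta=0$, and~\eqref{eq:transport} shows that $h_2$ moves this point by $O(1/N)$. Since $\theta^{k+1}=L^{-4}$ and $N\le L$,
\[
\E\|x-h(x)\|^2\lesssim(NL)^{-2}+\theta^{k+1}\lesssim L^{-2(1+p/(b+1))}.
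\]
Take the largest $\ell$ for which the Lipschitz bound is at most $M$. Then $e_{\HM}(M)\lesssim M^{-\alpha}$, where by~\eqref{eq:ratio}
\[
\alpha=\frac{2\,(1+p/(b+1))}{1+16/(k+1)}\ge2\Big(1+\frac dm\Big)-O(d^{-1/3})=\frac{2K}{K-d}-O(d^{-1/3}).\qedhere
\]
\end{proof}

For $d=K/2^T$ with $T\ge1$, Theorems~\ref{thm:lower} and~\ref{thm:upper} place the optimal exponent within $O(d^{-1/3})$ of $2/(1-2^{-T})$, which is $16/7$ for $T=3$. It stays bounded as the images grow. We now show that redundancy removes this limit.

\begin{theorem}
\label{thm:frame}
Let $\HT$ be defined by~\eqref{eq:tf} with $K'\ge K+d$. Then $e_{\HT}(M)\lesssim M^{-\lfloor d/2\rfloor}$ for $M\ge1$, with an implied constant depending on $K$ and $d$. In particular, if $10\le d\le K/2$, then $e_{\HT}(M)/e_{\HM}(M)\to0$ as $M\to\infty$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:frame}]
\textbf{(i)} The class $\HT$ contains $D\circ E$ for all smooth $E:\R^K\to\R^d$ and $D:\R^d\to\R^K$. To see this, choose orthonormal coordinates $(v,u,s)\in\R^K\times\R^d\times\R^{K'-K-d}$ in which $Wx=(x,0,0)$. Set
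\[
g(v,u,s)=(z,\,v-D(z),\,s),\qquad z=u+E(v).
\]
This is a diffeomorphism with $[g(Wx)]_{1:d}=E(x)$ and $W^\top g^{-1}(z,\mathbf 0)=D(z)$. Taking $D=0$ settles the cases of $d=1$ and of bounded $M$.

\noindent\textbf{(ii)} Let $\kappa=\lfloor d/2\rfloor$, and take independent copies $(E_i,c_i,r_i)$, $1\le i\le\kappa$, from Proposition~\ref{prop:tree} with $4^{-n}\le M^{-\kappa}$. Define
\[
h=\sum_i\lambda_i\hat x_i,\qquad\lambda_i=\frac{\hat r_i^{-1}}{\sum_j\hat r_j^{-1}},\qquad r_*=\min_i\hat r_i .
\]
The mapping $h$ is a smooth function of $(E_1,\dots,E_\kappa)\in\R^{2\kappa}$, so $h\in\HT$ by step (i). On $\Omega$, the inequality $\lambda_i\le r_*/\hat r_i$ gives $\sum_i\lambda_i\|\hat x_i-x\|\lesssim r_*$, and logarithmic differentiation gives $\|\nabla\lambda_i\|\lesssim\lambda_iM/r_*$. Since $\sum_i\nabla\lambda_i=0$,
\[
\|\nabla h\|\le\sum_i\lambda_i\|\nabla\hat x_i\|+\sum_i\|\hat x_i-x\|\,\|\nabla\lambda_i\|\lesssim M .
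\]
For each fixed $x$, independence of the copies yields
\[
\E\|x-h(x)\|^2\lesssim\E r_*^2\le4^{-n}+\sum_{l=0}^n4^{1-l}\Big(\frac{2K(l+1)}{M}\Big)^{\kappa}\lesssim M^{-\kappa}.
\]
Some realization satisfies the same bound on average over $x\sim q_X$. Dividing $M$ by a constant proves the first claim. The second follows from Theorem~\ref{thm:lower}, because $\kappa\ge5>2K/(K-d)$.
\end{proof}

\section{Conclusion}
For uniform data, worst-case domain consistency and $d\le K/2$, the information loss of the MSR class decays in $M$ with exponent $2K/(K-d)$, up to $O(d^{-1/3})$. No choice of diffeomorphism improves on this exponent, while $d$ redundant frame coefficients permit $\lfloor d/2\rfloor$. The frame in LUD-MSR therefore changes what the representation can achieve. These rates are asymptotic in $M$ and allow arbitrary diffeomorphisms, so they do not predict the size of the gap between trained networks. We have not determined the exact exponent for fixed $d$.

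\appendix

\section{Proof of Proposition~\ref{prop:cover}}
\label{app:cover}
\begin{proof}[Proof of Proposition~\ref{prop:cover}]
The set $\Pi=f^{-1}(\R^d\times\{\mathbf 0\})$ is closed, $h$ fixes it pointwise, and $[f]_{1:d}$ identifies it with $\R^d$.

\noindent\textbf{(i)} Consider a cubical grid of mesh $1/M$. The projection of $\Pi$ onto any $d+1$ coordinates is a smooth image of $\R^d$ and hence a null set. We can therefore translate the grid so that no point of $\Pi$ shares $d+1$ coordinates with a cell center. For $x\in\Pi$ in a closed cell with center $c$, let $\tau(x)>0$ be the $(d+1)$-th smallest of the numbers $|x_i-c_i|$. Define
\[
\Lambda(x)_i=c_i+\frac{\mathrm{sign}(x_i-c_i)}{2M}\min\Big\{\frac{|x_i-c_i|}{\tau(x)},1\Big\}.
\]
The numbers $|x_i-c_i|$ do not depend on the choice of cell, and $\Lambda(x)_i=x_i$ when $x_i$ lies on a wall. Thus $\Lambda$ is well defined and continuous. At least $K-d$ coordinates of $\Lambda(x)$ lie on walls, so $\Lambda(x)$ belongs to a $d$-dimensional face of the cell. Moreover, $\|\Lambda(x)-x\|\le\sqrt K/(2M)$.

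\noindent\textbf{(ii)} Let $X$ be the union of the $d$-dimensional faces of all cells meeting $B(3\sqrt K)$. These cells lie in $\Omega$. We claim that
\begin{equation}
\label{eq:onto}
\Pi\cap B(2\sqrt K)\subset h(X).
\end{equation}
For $x\in\Pi\cap B(3\sqrt K)$ and $s\in[0,1]$, put $H_s(x)=h((1-s)x+s\Lambda(x))\in\Pi$. Since $h(x)=x$, the map $H_0$ is the identity and $\|H_s(x)-x\|\le\sqrt K/2$. Under the identification of $\Pi$ with $\R^d$, the set $\mathcal O=\{x\in\Pi:\|x\|<3\sqrt K\}$ is open and bounded. Its boundary points have norm $3\sqrt K$, so $H_s(\partial\mathcal O)$ misses $B(2\sqrt K)$ for all $s$. By homotopy invariance, $H_1$ has Brouwer degree one on $\mathcal O$ at every point of $\Pi\cap B(2\sqrt K)$. Each such point is therefore a value of $H_1=h\circ\Lambda$, which proves~\eqref{eq:onto}.

\noindent\textbf{(iii)} By~\eqref{eq:volume}, $\Omega$ contains at most $(4\sqrt{2\pi e}M)^K$ cells, and each has at most $3^K$ faces. Divide every $d$-dimensional face in $X$ into at most $(2/\delta)^d$ cubes of side at most $\delta/M$. The image of each cube under $h$ has diameter at most $\delta\sqrt K$. Since $24\sqrt{2\pi e}<100$, the proposition follows.
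\end{proof}

\section{Proof of Proposition~\ref{prop:coarse}}
\label{app:coarse}
\begin{proof}[Proof of Proposition~\ref{prop:coarse}]
We work on the torus $(\R/\Z)^{2k+1+m}$. Let $X$ be the compact set of points with at most $k$ nonzero coordinates.

\noindent\textbf{(i)} We first record the approximate value of $v$ in $a$. Choose disjoint nonempty open intervals $I_1,\dots,I_{2k+1}\subset(0,\frac18)$. For each $j$, the vectors $v$ with no coordinate in $I_j+\frac18\Z$ form $8^m$ disjoint closed boxes of side less than $\frac18$. Choose a smooth function $\gamma_j:(\R/\Z)^m\to[0,\frac12]$ that takes distinct constant values on these boxes, and let
\[
Y=\{(a+\gamma(v),v):(a,v)\in X\}.
\]
Call $j$ \emph{clean} at $(a,v)\in X$ if $a_j=0$ and no $v_i$ lies in $I_j+\frac18\Z$. A zero coordinate spoils no index, and a nonzero coordinate spoils at most one. Any two points of $X$ thus have a common clean index $j$. If they have the same value of $a+\gamma(v)$, then their values of $\gamma_j$ agree, and their $v$-parts lie in the same box. Consequently, whenever $(a,v),(a,\tilde v)\in Y$, each $v_i$ is within $\frac18$ of $\tilde v_i$.

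\noindent\textbf{(ii)} There is a smooth map $\Theta:(\R/\Z)^{2k+1}\to\mathbb C^m$ with
\begin{equation}
\label{eq:phase}
\mathrm{Re}\big(e^{-2\pi\ii v_i}\Theta_i(a)\big)>0\qquad\text{for all }(a,v)\in Y\text{ and all }i .
\end{equation}
Indeed, if $(a^0,v^0)\in Y$, the constant $\Theta_i=e^{2\pi\ii v_i^0}$ works at $a^0$ by step (i), and near $a^0$ by compactness. Away from the projection of $Y$ there is no condition. A partition of unity combines these choices. By Sard's theorem, we can add a small constant to $\Theta$, preserving~\eqref{eq:phase}, so that $0$ is a regular value of $(\Theta_i)_{i\in I}$ for every nonempty $I\subset\{1,\dots,m\}$. Define
\[
F_i(a,v)=\mathrm{Im}\big(e^{-2\pi\ii v_i}\Theta_i(a)\big).
\]
This has property (i). At a zero of $F$, suppose that $\sum_i\lambda_i\,\mathrm dF_i=0$, and let $I=\{i:\Theta_i(a)=0\}$. For $i\notin I$, we have $|\partial_{v_i}F_i|=2\pi|\Theta_i|\ne0$, and no other component depends on $v_i$, so $\lambda_i=0$. Surjectivity of $(\mathrm d\Theta_i)_{i\in I}$ then forces the remaining $\lambda_i$ to vanish. Thus $\nabla F$ has rank $m$ on $\{F=0\}$, and by compactness wherever $\|F\|$ is small enough. Multiplying $\Theta$ by a large constant gives property (ii).

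\noindent\textbf{(iii)} Consider the flow $\dot a=0$, $\dot v=F(a,v)$. The argument $\phi_i$ of $e^{-2\pi\ii v_i}\Theta_i(a)$ evolves by $\dot\phi_i=-2\pi|\Theta_i(a)|\sin\phi_i$. On $Y$ we have $|\phi_i|<\pi/2$, and $|\Theta_i|$ is bounded away from zero. Hence $F$ tends to zero uniformly along trajectories starting in $Y$. Let $\Psi$ be the shear $(a,v)\mapsto(a+\gamma(v),v)$ followed by this flow, run long enough that $\|F\circ\Psi\|\le\frac14$ on $X$. On Euclidean space, $\Psi$ is a diffeomorphism commuting with integer translations. Uniform continuity gives property (iii) for small $\theta_0$.
\end{proof}

\section{Proof of Proposition~\ref{prop:fine}}
\label{app:fine}
\begin{proof}[Proof of Proposition~\ref{prop:fine}]
Here constants depend only on $k,m,G,p,b$. We dilate by $N$, which preserves Lipschitz constants. The measure $\nu$ is then supported in $\{\|w\|\le N\}$, and we need $\|w'\|\le N$ and errors $O(1)$.

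\noindent\textbf{(i)} Write $n\in\{0,\dots,N-1\}^b$ as $\sum_{l<\ell}2^{pl}n^{(l)}$, with digits $n^{(l)}\in\{0,\dots,2^p-1\}^b$. Fix a bijection $\mathrm{enc}$ from this digit set to $\{0,\dots,2^b-1\}^p$, and put
\[
\iota(n)=\sum_{l<\ell}2^{(b+1)l}\,\mathrm{enc}(n^{(l)}).
\]
The digits below level $l$ contribute between $0$ and $\frac122^{(b+1)l}$ to each coordinate. In particular, $\iota(n)\in[0,L/2]^p$. If $l$ is the highest level at which $n$ and $\tilde n$ differ, then $b\ge p$ gives
\begin{equation}
\label{eq:expand}
\|\iota(n)-\iota(\tilde n)\|_\infty\ge\tfrac122^{(b+1)l}\ge2^{-p-1}\|n-\tilde n\|_\infty .
\end{equation}

\noindent\textbf{(ii)} Choose $A_1,\dots,A_G\in\R^{b\times m}$ of norm at most $\frac14$ such that any $G-2k$ of them have trivial common kernel. Generic matrices qualify, since $b(G-2k)\ge m$. For shifts $c_j\in[0,1)^b$ and $c_j'\in[0,1)^p$, set
\[
n_j(w)=\big(\lfloor A_jw+c_j\rfloor+\tfrac N2\mathbf 1\big)\bmod N,\qquad
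\tau_j(w)=\iota(n_j(w))/L\in[0,\tfrac12]^p .
\]
No reduction modulo $N$ occurs when $\|w\|\le N$. Choose a smooth $\chi_j:\R^m\to[0,1]$ with $\|\nabla\chi_j\|\lesssim1/\theta$, equal to $0$ if some coordinate of $A_jw+c_j$ is within $\theta$ of $\Z$, and equal to $1$ if none is within $2\theta$. For $z=(z_1,\dots,z_G)\in(\R^p)^G$, define
\[
V_j(z,w)=(1-\chi_j(w))\,z_j+\chi_j(w)\big(c_j'+S_{\theta,1/L}(z_j-\tau_j(w))\big).
\]
This map is smooth, because $\chi_j$ vanishes near the jumps of $\tau_j$. By~\eqref{eq:stair}, $\|V-z\|_\infty\le3$, $\|\partial_wV\|\lesssim1/\theta$, and $\partial_zV$ is diagonal with entries in $[\theta,L]$. The equation $u=V(z,w)$ therefore has a unique solution $z=U(u,w)$, which is smooth and has $\Lip(U)\lesssim\theta^{-2}$.

\noindent\textbf{(iii)} Call group $j$ \emph{intact} at $(u,w)$ if no coordinate of $A_jw+c_j$ is within $2\theta$ of $\Z$ and no coordinate of $u_j-c_j'$ is within $\theta$ of $\Z+\frac12$. In that case~\eqref{eq:stair} puts every coordinate of $U_j(u,w)-\tau_j(w)$ within $1/L$ of $\Z$. Let $\mathcal G$ be the set of points with $\|w\|\le N$ and at least $G-k$ intact groups. For independent uniform shifts and a fixed point, the groups fail independently, each with probability $O(\theta)$. We can thus fix the shifts so that $\nu(\mathcal G^c)\lesssim\theta^{k+1}$.

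Let $(u,w),(\tilde u,\tilde w)\in\mathcal G$ have images $z,\tilde z$ under $U$. At least $G-2k$ groups are intact at both points. For each of them, $\|\tau_j(w)-\tau_j(\tilde w)\|_\infty\le\|z-\tilde z\|+2/L$, since distances in $[0,\frac12]$ agree with distances modulo one. By~\eqref{eq:expand}, $\|A_j(w-\tilde w)\|\lesssim L\|z-\tilde z\|+1$. The choice of the $A_j$ now gives a constant $C_1$ with
\begin{equation}
\label{eq:decode}
\|w-\tilde w\|\le C_1L\|z-\tilde z\|+C_1 .
\end{equation}

\noindent\textbf{(iv)} Define $\psi:\R^{Gp}\to\R^m$ by
\[
\psi_i(z)=\inf_{(u,w)\in\mathcal G}\big(w_i+C_1L\|z-U(u,w)\|\big),
\]
or by $\psi=0$ if $\mathcal G$ is empty. Then $\Lip(\psi)\lesssim L$, and~\eqref{eq:decode} gives $\|\psi(U(u,w))-w\|\lesssim1$ on $\mathcal G$. Compose $\psi$ with the nearest-point projection onto $B(N)$ and mollify at scale $1/L$. Both bounds persist, and $\psi$ is now smooth with values in $B(N)$.

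The composition $(u,w)\mapsto(z,w)\mapsto(z,w-\psi(z))$, where $z=U(u,w)$, is a diffeomorphism. Its MSR mapping of width $Gp$ is
\[
(u',w')=\big(V(z,\psi(z)),\,\psi(z)\big).
\]
The right side is $O(L/\theta)$-Lipschitz in $z$, and hence $O(L\theta^{-3})$-Lipschitz in $(u,w)$. Both $u$ and $u'$ are within $O(1)$ of $z$, and $\|w'-w\|\lesssim1$ on $\mathcal G$. Undoing the dilation completes the proof.
\end{proof}

\section{Proof of Proposition~\ref{prop:tree}}
\label{app:tree}
\begin{proof}[Proof of Proposition~\ref{prop:tree}]
Let $t_l=2^{-l}$, and translate the dyadic grids of mesh $t_0,\dots,t_n$ by one uniform vector in $[0,1)^K$. Let $Q_l(x)$ be the level-$l$ cube containing $x$, and let $\Delta_l(x)$ be the distance from $x$ to the level-$l$ walls. By mollification, choose a smooth $M$-Lipschitz function $\rho$ within $t_n/20$ of $\max_{0\le l\le n}(t_l-M\Delta_l)$. Fix a smooth $\chi:\R\to[0,1]$ equal to $1$ on $(-\infty,0.6]$ and to $0$ on $[0.9,\infty)$, and put $a_l=\chi(\rho/t_l)$. These functions have three properties:
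\begin{itemize}
\item $a_l$ vanishes near the level-$l$ walls, on which $\rho\ge0.95\,t_l$.
\item If $a_l>0$, then $a_j=1$ for all $j<l$.
\item At each point at most one $\nabla a_l$ is nonzero, and $\|\nabla a_l\|\lesssim M/t_l$.
\end{itemize}

The cubes meeting $B(5\sqrt K)$, together with a root $Q_{-1}$ joined to those of level $0$, form a finite tree. Draw it in the plane with straight non-crossing edges, placing each vertex $Q'$ at $P(Q')$. On the interior of $B(5\sqrt K)$, set
\[
E(x)=P(Q_{-1})+\sum_{l=0}^na_l(x)\big(P(Q_l(x))-P(Q_{l-1}(x))\big).
\]
The first property makes $E$ smooth, and the second puts its values on the drawn tree. A cutoff extends $E$ smoothly to $\R^K$ without changing it near $\Omega$.

Label each level-$l$ cube by the pair $\mathcal L=(\text{its center},t_l)$, and the root by $(0,2)$. Interpolate the labels along the edges using a fixed smooth step $\vartheta:[0,1]\to[0,1]$ that equals $0$ near $0$ and $1$ near $1$. The result is constant near the vertices and smooth along the edges, so a partition of unity extends it to a smooth map $(c,r):\R^2\to\R^K\times(0,\infty)$. Near $\Omega$,
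\[
(\hat x,\hat r)=(0,2)+\sum_{l=0}^n\vartheta(a_l(x))\big(\mathcal L(Q_l(x))-\mathcal L(Q_{l-1}(x))\big).
\]
The $l$-th difference of labels is $O(t_l)$, so the third property gives the gradient bound. If $E(x)$ lies on the edge from $Q_{l-1}(x)$ to $Q_l(x)$, then $t_l\le\hat r\le2t_l\le2$ and $\|\hat x-x\|\lesssim t_l$.

Finally, suppose that $\Delta_j(x)\ge t_j/M$ for all $j\le l$. Then $\rho(x)\le t_{l+1}+t_n/20\le0.6\,t_l$, so $a_l(x)=1$ and $\hat r\le t_l$. Each of these $l+1$ conditions fails with probability at most $2K/M$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{bao} C.~Bao, T.~Pang, Z.~Shen, D.~Zheng, and Y.~Zou. Enhancing low-resolution image representation through normalizing flows. arXiv:2601.06834, 2026.
\bibitem{bartal} Y.~Bartal. Probabilistic approximation of metric spaces and its algorithmic applications. In \emph{Proc. 37th FOCS}, 1996.
\bibitem{batson} J.~Batson, C.~G. Haaf, Y.~Kahn, and D.~A. Roberts. Topological obstructions to autoencoding. \emph{J. High Energy Phys.}, 2021. arXiv:2102.08380.
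\bibitem{cohen} A.~Cohen, R.~DeVore, G.~Petrova, and P.~Wojtaszczyk. Optimal stable nonlinear approximation. \emph{Found. Comput. Math.}, 22, 2022.
\bibitem{ehresmann} C.~Ehresmann. Les connexions infinit\'esimales dans un espace fibr\'e diff\'erentiable. In \emph{Colloque de Topologie}, Bruxelles, 1950.
\bibitem{ff} H.~Federer and W.~H. Fleming. Normal and integral currents. \emph{Ann. of Math.}, 72, 1960.
\bibitem{huang} C.-W. Huang, L.~Dinh, and A.~Courville. Augmented normalizing flows: Bridging the gap between generative flows and latent variable models. arXiv:2002.07101, 2020.
\bibitem{kl} R.~D. Kamien and T.~C. Lubensky. Minimal surfaces, screw dislocations, and twist grain boundaries. \emph{Phys. Rev. Lett.}, 82, 1999.
\bibitem{ks} M.~D. Kvalheim and E.~D. Sontag. Why should autoencoders work? \emph{Trans. Mach. Learn. Res.}, 2024. arXiv:2310.02250.
\bibitem{ls} U.~Lang and T.~Schlichenmaier. Nagata dimension, quasisymmetric embeddings, and Lipschitz extensions. \emph{Int. Math. Res. Not.}, 2005.
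\bibitem{mcshane} E.~J. McShane. Extension of range of functions. \emph{Bull. Amer. Math. Soc.}, 40, 1934.
\bibitem{medina} P.~Medina and H.~P.~G. Lam. Sharp reconstruction bounds for autoencoders using the same forward map. arXiv:2609.20333, 2026.
\bibitem{semmes} S.~Semmes. Finding curves on general spaces through quantitative topology, with applications to Sobolev and Poincar\'e inequalities. \emph{Selecta Math.}, 2, 1996.
\bibitem{shannon} C.~E. Shannon. Communication in the presence of noise. \emph{Proc. IRE}, 37, 1949.
\bibitem{zou} Y.~Zou, H.~Zhang, Z.~Shen, and C.~Bao. Unpaired joint distribution modeling via multi-scale image representations. arXiv:2607.08198, 2026.
\end{thebibliography}

\end{document}
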